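# Consistency of REMEDI: A Short One-Sided Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural estimators of entropy and relative entropy are common in machine learning, and consistency is the first guarantee one asks of them. Nilsson, Samaddar, Madireddy and Nyquist (2024) proved that their estimator `REMEDI` is strongly consistent, up to any prescribed precision, for distributions with unbounded support. We derive their theorem from two short lemmas. The proof needs no uniform law of large numbers, concentration inequality or universal approximation theorem, and it does not assume the Donsker-Varadhan formula. Its only probabilistic input is the ordinary strong law of large numbers. It also removes every tail assumption on the base distribution.

## 1. Introduction

Many learning objectives involve an entropy that must be estimated from samples. `REMEDI` (Nilsson et al., 2024) estimates the differential entropy of a distribution $\mathbb P$ with the help of a tractable base distribution $\mathbb Q$. It computes the empirical cross-entropy and subtracts a neural estimate of the relative entropy $R(\mathbb P\|\mathbb Q)$.

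The main theorem of that paper, Theorem A.15, says that for a large enough ReLU network the error converges almost surely to a value below any given $\varepsilon>0$. The difficulty is that the networks are unbounded and appear inside an exponential, followed by a logarithm. The original proof handles this through ten auxiliary statements.

The contributions of this note are the following.

- We prove convergence of the estimator by one compactness argument, applied to the whole objective. The exponential term only has to be bounded from below, so its tails play no role.
- We construct a nearly optimal network with two hidden layers directly from a step function approximation of $d\mathbb P/d\mathbb Q$.
- We obtain the theorem without assuming that $\mathbb Q$ is sub-Gaussian, and observe that the remaining moment assumption on $\mathbb P$ cannot be dropped.

## 2. Related works

Belghazi et al. (2018) proved consistency of a neural mutual information estimator on compact domains. They divided the problem into estimation and approximation, a division that Nilsson et al. (2024) follow and that we also keep. Birrell et al. (2021) treat Rényi divergences of order $\alpha\ne0,1$ on non-compact domains. For ReLU networks they assume everywhere finite moment generating functions. Sreekumar and Goldfeld (2022) obtain rates for shallow networks under regularity and tail conditions. We are not aware of an earlier simplification of the `REMEDI` theorem.

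The devices used below are classical. Bounding a supremum by finitely many local envelopes is the method of Wald (1949); see Ferguson (1996) for a textbook account and Hess (1996) for a general form. The same envelopes underlie the bracketing lemma of van de Geer (2000) that Nilsson et al. cite, and Ko and Huo (2024) use Wald's method for ReLU classifiers. Approximating the indicator of a box with two ReLU layers is folklore; see Telgarsky (2021). Our use of Jensen's inequality is the usual easy half of the formula of Donsker and Varadhan (1983). What this note adds is an arrangement of these devices that makes the tail estimates and truncations unnecessary.

## 3. Method

### 3.1. Preliminary concepts

Let $\mathbb P\ll\mathbb Q$ be Borel probability measures on $\mathbb R^d$. Write

$$
r=\frac{d\mathbb P}{d\mathbb Q},\qquad R=R(\mathbb P\|\mathbb Q)=\mathbb E^{\mathbb P}[\log r].
$$

Let $\mathbb P_n$ and $\mathbb Q_m$ be the empirical measures of the first $n$ and $m$ terms of i.i.d. sequences with laws $\mathbb P$ and $\mathbb Q$. The Donsker-Varadhan objective and its empirical version are

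$$
\tilde R(T)=\mathbb E^{\mathbb P}[T]-\log\mathbb E^{\mathbb Q}[e^T],\qquad
\tilde R_{n,m}(T)=\mathbb E^{\mathbb P_n}[T]-\log\mathbb E^{\mathbb Q_m}[e^T].
$$

For a $\mathbb P$-integrable Borel function $T:\mathbb R^d\to\mathbb R$, the value $\tilde R(T)$ is well defined in $[-\infty,\infty)$. For a family $\mathcal F$, we write $\tilde R(\mathcal F)$ and $\tilde R_{n,m}(\mathcal F)$ for the suprema over $T\in\mathcal F$.

If $\mathbb P$ and $\mathbb Q$ have Lebesgue densities $p$ and $q$, the `REMEDI` estimate of $H(\mathbb P)=-\mathbb E^{\mathbb P}[\log p]$ is

$$
\hat H_{n,m}(\mathcal F)=-\mathbb E^{\mathbb P_n}[\log q]-\tilde R_{n,m}(\mathcal F).
$$

### 3.2. The one-sided approach

The original proof shows that each term of $\tilde R_{n,m}(T)$ converges uniformly over the network family. Convergence of the supremum requires less. One fixed network bounds the supremum from below. To bound it from above, we use monotonicity:

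$$
\ell\le T\le u\quad\Longrightarrow\quad
\tilde R_{n,m}(T)\le \mathbb E^{\mathbb P_n}[u]-\log\mathbb E^{\mathbb Q_m}[e^{\ell}].\tag{1}
$$

Large values of $e^\ell$ only improve this bound, so $e^\ell$ need not even be integrable.

Approximation is one-sided too, since we only need a network whose objective is large. Fatou's lemma is enough for this.

### 3.3. Theoretical results

The consistency theorem is Theorem A.3, and Appendix A contains its complete proof. The table compares the two arguments. The numbers in the middle column refer to Nilsson et al. (2024).

| Task | Original proof | This proof |
|---|---|---|
| Supremum over networks | Bracketing entropy and two uniform laws (A.6, A.8–A.10) | One finite cover |
| Logarithm near zero | Sub-Gaussian concentration and Borel-Cantelli (A.4, A.11) | Does not arise |
| Bounded near-optimizer | Donsker-Varadhan formula, cited (A.1) | Fatou's lemma |
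| Passage to a network | Universal approximation, cited, then clipping and tail estimates (A.12–A.14) | One explicit formula |

## 4. Conclusion / Future work

The consistency of `REMEDI` follows from the strong law, compactness and basic integration theory, for base distributions with arbitrary tails. As in the original theorem, $\mathbb Q$ is fixed and the empirical objective is maximized exactly. Fitting $\mathbb Q$ on the same sample, and accounting for optimization error, are separate questions.

## A. Consistency of `REMEDI`

### A.1. Assumptions

Throughout, we assume

$$
\mathbb P\ll\mathbb Q,\qquad R<\infty,\qquad \mathbb E^{\mathbb P}[\|X\|]<\infty .
$$

Nilsson et al. assume in addition that $\mathbb Q$ is sub-Gaussian. Since $r\log r\ge-1/e$ and $R<\infty$, the function $\log r$ is $\mathbb P$-integrable.

A *network family* is a set $\mathcal F_\Theta=\{T_\theta:\theta\in\Theta\}$ of ReLU networks with a fixed architecture, whose weights and biases range over a nonempty compact set $\Theta\subset\mathbb R^N$. The map $(\theta,x)\mapsto T_\theta(x)$ is continuous. In particular, $\tilde R_{n,m}(\mathcal F_\Theta)$ is a supremum over a countable dense subset of $\Theta$, and so is measurable. Applying $\|(Wz+b)^+\|\le\|Wz+b\|\le\|W\|\|z\|+\|b\|$ layer by layer gives a constant $C$ with

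$$
|T_\theta(x)|\le C(1+\|x\|)\qquad\text{for all }\theta\in\Theta,\ x\in\mathbb R^d.\tag{2}
$$

The right-hand side is $\mathbb P$-integrable.

### A.2. A law of large numbers for the supremum

Let $u,\ell:\mathbb R^d\to\mathbb R$ be Borel, with $u$ integrable under $\mathbb P$. The strong law of large numbers, which also holds for nonnegative variables with infinite mean, gives

$$
\mathbb E^{\mathbb P_n}[u]-\log\mathbb E^{\mathbb Q_m}[e^\ell]\ \xrightarrow{\text{a.s.}}\ \mathbb E^{\mathbb P}[u]-\log\mathbb E^{\mathbb Q}[e^\ell]\in[-\infty,\infty).\tag{3}
$$

Each term depends on only one index, so $n$ and $m$ may tend to infinity in any manner.

**Lemma A.1.** *For every network family, $\tilde R_{n,m}(\mathcal F_\Theta)\to\tilde R(\mathcal F_\Theta)$ almost surely as $n,m\to\infty$.*

*Proof.* If $a<\tilde R(\mathcal F_\Theta)$, choose $\theta$ with $\tilde R(T_\theta)>a$. Then (3) with $u=\ell=T_\theta$ gives $\liminf\tilde R_{n,m}(\mathcal F_\Theta)>a$ almost surely.

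Now let $a>\tilde R(\mathcal F_\Theta)$. For a nonempty set $U\subseteq\Theta$, put

$$
u_U(x)=\sup_{\eta\in U}T_\eta(x),\qquad \ell_U(x)=\inf_{\eta\in U}T_\eta(x).
$$

These functions are semicontinuous, hence Borel, and they obey the bound in (2). Fix $\theta\in\Theta$, take $U=\{\eta\in\Theta:\|\eta-\theta\|<1/k\}$, and let $k\to\infty$. Then $u_U\downarrow T_\theta$ and $\ell_U\uparrow T_\theta$ pointwise. By dominated convergence in the first term and monotone convergence in the second,

$$
\mathbb E^{\mathbb P}[u_U]-\log\mathbb E^{\mathbb Q}[e^{\ell_U}]\ \longrightarrow\ \tilde R(T_\theta)<a .
$$

So every $\theta$ has a relatively open neighborhood $U$ for which the left-hand side is less than $a$. By compactness, a finite collection $\mathcal U$ of these neighborhoods covers $\Theta$. By (1),

$$
\tilde R_{n,m}(\mathcal F_\Theta)\le\max_{U\in\mathcal U}\Big(\mathbb E^{\mathbb P_n}[u_U]-\log\mathbb E^{\mathbb Q_m}[e^{\ell_U}]\Big).
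$$

Applying (3) to each of the finitely many terms gives $\limsup\tilde R_{n,m}(\mathcal F_\Theta)<a$ almost surely.

Intersecting these events over all rational $a\ne\tilde R(\mathcal F_\Theta)$ proves the claim. ∎

### A.3. Approximation

A *box* is a set $B=\prod_{i=1}^d[a_i,b_i)$. A *step function* is a finite linear combination of indicators of boxes. After a common refinement, its boxes may be taken disjoint. We use the standard fact that step functions are dense in $L^1(\mathbb Q)$. (The Borel sets whose indicators lie in their closure form a Dynkin system containing the boxes, so the closure contains every simple function.)

**Lemma A.2.** *For every $\varepsilon>0$ there is a ReLU network $T^*$ with two hidden layers such that $\tilde R(T^*)>R-\varepsilon$.*

*Proof.* Choose step functions $s_k\to r$ in $L^1(\mathbb Q)$. By taking positive parts and passing to a subsequence, we may assume that $s_k\ge0$ and that $s_k\to r$ holds $\mathbb Q$-a.e., hence $\mathbb P$-a.e.

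The functions $f_k=\log(s_k+\varepsilon)$ are bounded below by $\log\varepsilon$, and $\mathbb E^{\mathbb Q}[e^{f_k}]\to1+\varepsilon$. Fatou's lemma therefore gives

$$
\liminf_{k\to\infty}\tilde R(f_k)\ \ge\ \mathbb E^{\mathbb P}[\log(r+\varepsilon)]-\log(1+\varepsilon)\ >\ R-\varepsilon .
$$

Fix $f=f_k$ with $\tilde R(f)>R-\varepsilon$. It has the form $f=\log\varepsilon+\sum_{j=1}^Jc_j\mathbf 1_{B_j}$, where the $B_j$ are the disjoint boxes of $s_k$.

For a box $B$ and $t>0$, define

$$
h_{B,t}(x)=\Big(1-t\sum_{i=1}^d\big[(a_i-x_i)^++(x_i-b_i+1/t)^+\big]\Big)^+\in[0,1].
$$

Fix $x$ and let $t$ be large. The sum vanishes if $x\in B$, and it is at least $1/t$ if $x\notin B$. Thus $h_{B,t}\to\mathbf 1_B$ pointwise as $t\to\infty$.

The functions $T_t=\log\varepsilon+\sum_jc_jh_{B_j,t}$ are ReLU networks with two hidden layers, of widths $2dJ$ and $J$. They are uniformly bounded and converge pointwise to $f$. By dominated convergence, $\tilde R(T_t)\to\tilde R(f)>R-\varepsilon$. Take $T^*=T_t$ with $t$ large. ∎

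### A.4. The result

**Theorem A.3.** *Under the assumptions of Section A.1, for every $\varepsilon>0$ there is a ReLU network $T^*$ with two hidden layers such that every network family $\mathcal F_\Theta$ containing $T^*$ satisfies, almost surely,*

$$
\lim_{n,m\to\infty}\tilde R_{n,m}(\mathcal F_\Theta)=\tilde R(\mathcal F_\Theta)\in(R-\varepsilon,\,R].
$$

*If moreover $\mathbb P$ and $\mathbb Q$ have Lebesgue densities and $H(\mathbb P)$ is finite, then almost surely*

$$
\lim_{n,m\to\infty}\hat H_{n,m}(\mathcal F_\Theta)=H(\mathbb P)+R-\tilde R(\mathcal F_\Theta)\in[H(\mathbb P),\,H(\mathbb P)+\varepsilon).
$$

*In particular, these conclusions hold for two hidden layers and $\Theta=[-K,K]^N$ whenever $K$ and both widths are large enough.*

*Proof.* Take $T^*$ from Lemma A.2, so that $\tilde R(\mathcal F_\Theta)\ge\tilde R(T^*)>R-\varepsilon$. For every $T\in\mathcal F_\Theta$, restricting to the set $\{r>0\}$ and applying Jensen's inequality gives

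$$
\log\mathbb E^{\mathbb Q}[e^T]\ \ge\ \log\mathbb E^{\mathbb P}[e^{T-\log r}]\ \ge\ \mathbb E^{\mathbb P}[T]-R .
$$

Hence $\tilde R(\mathcal F_\Theta)\le R$, and Lemma A.1 gives the first claim.

For the second claim, $\log q=\log p-\log r$ holds $\mathbb P$-a.e., and both terms on the right are $\mathbb P$-integrable. The strong law gives $-\mathbb E^{\mathbb P_n}[\log q]\to H(\mathbb P)+R$ almost surely, and we subtract the first limit.

Finally, padding $T^*$ with zero weights and biases realizes it in every wider architecture. Its parameters then lie in $[-K,K]^N$ for all large $K$. ∎

**Remark A.4.** The first moment assumption on $\mathbb P$ cannot be removed from Theorem A.3. Once $K$ and the widths are large, the family contains $T(x)=\|x\|_1=\big(\sum_i[x_i^++(-x_i)^+]\big)^+$. If $\mathbb E^{\mathbb P}[\|X\|]=\infty$, then almost surely $\tilde R_{n,m}(T)\to\infty$ as $n\to\infty$, for every fixed $m$. Hence $\limsup_{n,m\to\infty}\tilde R_{n,m}(\mathcal F_\Theta)=\infty$, even when $\mathbb Q=\mathbb P$ and $R=0$.
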